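\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\pim}{\pi_{\min}}
\newcommand{\eu}{\mathrm{e}}

\title[Reconstructing pedigrees over small alphabets]
{Reconstructing pedigrees: Small alphabets and short sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A pedigree records the parents of each ancestor of a living individual.
Thatte and Steel described a hidden Markov process in which each of the
$n$ members of a pedigree emits characters from a random $m$-element
subset of an alphabet of size $N$. They showed that the pedigree can be
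recovered when the alphabet and the sequence are large enough, by an
argument that needs $N\geq n$. Here we ask how large they have to be. For
$m\leq N/2$ we find that reconstruction with high probability is possible
exactly when $\binom{N}{m}/n^2\to\infty$, so that about $2\log_2 n$
characters suffice. Throughout this range, sequence length and running
time are polynomial in $N$ and $1/\pim$, where $\pim$ is the share of the
sequence due to the least represented individual. With $O(\log n)$
characters, the exponent of $1/\pim$ in the sequence length can be brought
arbitrarily close to $1$, which is best possible.
\end{abstract}

\maketitle

\section{Introduction}

The genome of an individual is assembled from pieces of the genomes of its
ancestors, and it is natural to ask how much of its pedigree can be read
back from it. Steel and Hein \cite{sh} studied this question
combinatorially, and Thatte and Steel \cite{ts} gave a stochastic process
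under which the answer is `all of it'. In their process a Markov chain
climbs the pedigree from the extant individual, and occasionally pauses or
returns to the start. Each of the $n$ individuals owns a random set of $m$
characters from an alphabet of size $N$, and emits one of them whenever it
is visited. The main theorem of \cite{ts} says that the emitted sequence
determines the pedigree with high probability, once $N$ and the sequence
length $k$ are sufficiently large.

That proof recognises each individual by a character that nobody else
uses. It therefore needs $N\geq n$, and for fixed $m$ its error bound
tends to zero only when $N/n^{1+1/m}\to\infty$. It also needs steps to a
parent to be much more likely than pauses and returns, and it gives no
bound on $k$.

Later theoretical work on pedigrees has turned to other processes. Thatte
\cite{thatte} obtained partial identifiability results for a
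recombination-mutation model. Kim, Mossel, Ramnarayan and Turner
\cite{kmrt} reconstructed most of a random pedigree, with discrete
generations and a very large alphabet, from short sequences (see also
\cite{mv}). Neither result concerns the process of \cite{ts}.

The general theory of hidden Markov models comes closer. The spectral
methods of \cite{mr,hkz} need an invertible transition matrix and at least
as many characters as states. Allman, Matias and Rhodes \cite{amr} allow
fewer characters, but their identifiability theorem is for generic
parameters. Alexandrovich, Holzmann and Leister \cite{ahl} proved
identifiability whenever the chain is ergodic, its transition matrix is
invertible and the emission distributions are distinct. This covers some
instances of the process of \cite{ts} over small alphabets, though without
a bound on $k$ or an efficient algorithm. Efficient algorithms with fewer
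characters than states are due to Sharan, Kakade, Liang and Valiant
\cite{sklv}, who need a well-conditioned transition matrix with little
mass on short cycles, and to Bhaskara, Chen, Perreault and Vijayaraghavan
\cite{bcpv}, who need an invertible matrix with sparse rows and columns,
and observations whose dimension is a power of the number of states. In
the process of \cite{ts}, however, every state has a loop, one state is
entered from all the others, and the transition matrix is singular for the
simplest choice of parameters.

In this paper we determine the alphabet size that the process requires.
For $m\leq N/2$ the condition is $\binom{N}{m}/n^2\to\infty$, so an
alphabet of logarithmic size will do, even though each character may then
be shared by about half of the pedigree. We give a polynomial-time
procedure that works throughout this range. It applies to every pedigree,
with any amount of inbreeding and with overlapping generations, and it
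assumes only a positive lower bound on the transition probabilities. For a
somewhat larger alphabet, still of logarithmic size, its sequence length
has a nearly optimal exponent. We first collect some preliminaries and
prove two negative results, and then describe the procedure.

\section{Definitions and preliminaries}

A {\em pedigree} is a finite acyclic directed graph whose vertices can be
divided into males and females so that each vertex has either no parents,
in which case it is a {\em founder}, or one parent of each sex. Until
Remark~\ref{rem-union}, $\Q$ is a pedigree on a set $V$ of $n\geq 3$
vertices with a single {\em extant} vertex $x$, of which all other
vertices are ancestors.

The {\em automaton} $G$ of \cite{ts} is a Markov chain $(Z_i)$ on $V$.
From a vertex $y$ it has arcs to $y$, to $x$, and to the parents of $y$,
if there are any. We write $p(y,z)$ for the transition probabilities and
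$T$ for their matrix. Our only assumption on them is that
\[
p(y,z)\geq\delta\quad\text{for every arc $(y,z)$},
\]
where $\delta\in(0,1/4]$ is fixed. Once $\Q$ and $T$ have been chosen,
each vertex $y$ independently receives a uniformly random $m$-element
subset $U_y$ of $[N]=\{1,\ldots,N\}$. Given the sets and the chain, the
characters $X_i$ are independent, and $X_i$ is uniform on $U_{Z_i}$. We
observe $S_k=(X_1,\ldots,X_k)$. Throughout,
\[
M=\binom{N}{m},\qquad \theta=\frac{m}{N}\leq\frac12,
\qquad\text{so that}\qquad \theta^{-m}\leq M\leq(\eu/\theta)^m .
\]

Let $\pi$ be the stationary distribution and $\pim$ its smallest entry.
Then $n\leq 1/\pim$. Also $\pi_x\geq\delta$, and so
$\pi_y\geq\delta^{j+1}$ if $y$ can be reached from $x$ in $j$ steps. In
particular, $1/\pim$ is polynomial in $n$ for pedigrees of depth
$O(\log n)$. Since every row of $T$ puts mass at least $\delta$ on $x$,
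\begin{equation}\label{eq-mix}
d_{TV}\bigl(T^j(z,\cdot),\pi\bigr)\leq(1-\delta)^j
\quad\text{for all $z$ and $j$.}
\end{equation}
Let $\Gamma(y)$ be the set of out-neighbours of $y$ in $G$, and $H_y$ the
set of vertices that can be reached from $y$ in at most two steps. Thus
$|\Gamma(y)|\leq4$, $|H_y|\leq10$ and $|H_x|\leq7$. Note that a walk that
avoids $x$ never returns to a vertex it has left. We write $\one_y$ for
the indicator function of the vertex $y$.

We call $G$ {\em homogeneous} if every arc into $x$ and every loop at a
non-founder has probability $\delta$, and the two parents of each
non-founder are equally likely. In that case $T$ maps both $\one_x$ and
the constant function $\delta$ to the constant function $\delta$, so $T$
is singular.

For real functions on $[N]$ we use
\[
\langle f,g\rangle=\frac1m\sum_a f(a)g(a),\qquad
\|f\|=\langle f,f\rangle^{1/2},\qquad \|f\|_1=\frac1m\sum_a|f(a)|,
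\]
and the maximum norm $\|f\|_\infty$. Let $\chi_U$ be the indicator of
$U\subseteq[N]$, and $\chi_y=\chi_{U_y}$. All three norms of $\chi_y$
equal $1$. We put
\[
\bar f(z)=\langle f,\chi_z\rangle=\ee[f(X_i)\mid Z_i=z].
\]
For $1\leq|S|\leq m$ define
\[
h_S=\frac{(m/|S|)\chi_S-\theta}{1-\theta},\qquad\text{so that}\qquad
\bar h_S(z)=\frac{|S\cap U_z|/|S|-\theta}{1-\theta}\in[-1,1],
\]
and let $h_y=h_{U_y}$. For $m$-sets $U$ and $U'$ we have
$\|h_U\|_\infty=1$ and $\sum_a h_U(a)=0$, and hence
\begin{equation}\label{eq-centre}
\langle h_U,\chi_{U'}\rangle=(1-\theta)\langle h_U,h_{U'}\rangle,
\qquad (1-\theta)\|h_U\|^2=1 .
\end{equation}

We need two facts about a uniformly random $m$-set $U$.

\begin{lem}\label{lem-overlap}
For each $\eta\in(0,1)$ there is a $c>0$, depending only on $\eta$, such
that for every $S\subseteq[N]$ with $|S|\leq m$,
\[
\pp\bigl(\bigl||S\cap U|-\theta|S|\bigr|>\eta m\bigr)\leq 2M^{-c}.
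\]
\end{lem}

\begin{proof}
Hoeffding's inequality for sampling without replacement \cite{hoeffding}
bounds the probability by $2\exp(-2\eta^2m)$. This is enough if
$\theta\geq\eta^2/\eu^3$, since then $M\leq(\eu^4/\eta^2)^m$. For smaller
$\theta$ only an upward deviation is possible. With
$i=\lceil\eta m\rceil$, its probability is at most
\[
\binom{m}{i}\theta^i\leq(\eu\theta/\eta)^{\eta m}
\leq(\theta/\eu)^{\eta m/2}\leq M^{-\eta/2}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem-subspace}
The probability that $\chi_U$ lies within distance $1/30$ of a given
subspace of dimension at most $9$ is at most $90^9M^{-4/5}$.
\end{lem}

\begin{proof}
Cover the unit ball of the subspace by at most $90^9$ balls of radius
$1/30$. Suppose that $\chi_U$ and $\chi_{U'}$ are both within $1/30$ of
the subspace and project into the same ball. Then
$2|U\setminus U'|/m=\|\chi_U-\chi_{U'}\|^2\leq(4/30)^2$, so
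$U\setminus U'$ and $U'\setminus U$ have at most $m/100$ elements. For
$0<t\leq N$ there are at most $(\eu N/t)^t$ subsets of $[N]$ with at most
$t$ elements. As $100\eu\leq2^9\leq\theta^{-9}$, each ball accounts for at
most $(100\eu/\theta)^{m/50}\leq\theta^{-m/5}\leq M^{1/5}$ sets.
\end{proof}

\section{Limits to pedigree reconstruction}

A {\em method} is any rule, possibly randomised, that turns the sequence
into a pedigree. It may use $N$, $m$ and $\delta$, but, as in \cite{ts},
it is not told the number of vertices. It succeeds if its output is
isomorphic to $\Q$. Success probabilities refer to both the sets and the
sequence. In this section the chain starts at $x$.

\subsection{A negative result for the alphabet}

States with equal emissions can sometimes be lumped together without
changing the observed process (see \cite[Example 2]{ahl}). For founders
this has the following consequence.

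\begin{prop}\label{prop-alphabet}
Let $n\geq7$ and $0<\epsilon\leq1/4$. Suppose that a method, given an
infinite sequence, succeeds with probability at least $1-\epsilon$ on
every homogeneous automaton with at most $n$ vertices. Then
$M\geq n^2/(1024\epsilon)$.
\end{prop}

\begin{proof}
Let $\Q_0$ be the largest complete binary pedigree with at most $n$
vertices, and let $d\geq2$ be its depth. It has
$P=\binom{2^{d-1}}{2}\geq n^2/256$ pairs of male founders. Identifying
such a pair $\{i,j\}$ gives a smaller pedigree $\Q_{ij}$. Since $i$ and
$j$ have the same probabilities of pausing and of returning to $x$, the
sequence from $\Q_{ij}$ has the law of the sequence from $\Q_0$
conditioned on $U_i=U_j$.

Choosing the pair uniformly at random therefore amounts to weighting the
law under $\Q_0$ by the density
$D=(M/P)\sum_{\{i,j\}}\one(U_i=U_j)$. These events are pairwise
independent and have probability $1/M$, so $\ee D^2\leq1+M/P$. Apply the
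Cauchy--Schwarz inequality to the event that the output is not $\Q_0$.
This gives $(1-\epsilon)^2\leq(1+M/P)\epsilon$, and so
$M\geq P/(4\epsilon)$.
\end{proof}

\subsection{A negative result for the sequence length}

The next bound holds near every automaton, and for every alphabet.

\begin{prop}\label{prop-length}
For every automaton $G$ there is an automaton $G'$, with two more vertices
and with $\pi'_{\min}\geq\delta^4\pim$, such that any method that succeeds
with probability at least $2/3$ on both needs $k\geq\delta/(3\pim)$.
\end{prop}

\begin{proof}
Choose $y$ with $\pi_y=\pim$. If $y$ is a founder, give it two new
founders as parents, and use the homogeneous probabilities at these three
vertices. Otherwise replace a parent $u$ of $y$ by a new vertex $u'$ of
the same sex, whose parents are $u$ and a new founder. Give $(y,u')$ the
probability $p(y,u)$, and use the homogeneous probabilities at the new
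vertices.

The two processes can be coupled to agree until $y$ is visited. Since
$T^i(x,y)\leq\pi_y/\pi_x$, the two laws of $S_k$ are within $k\pim/\delta$
in total variation. This distance must be at least $1/3$.

Finally, $\pi_z/\pi_x$ is the expected number of visits to $z$ in an
excursion from $x$. For an old vertex $z$, this number in $G'$ is at least
$\delta$ times what it is in $G$. In the first case this is because a stay
at $y$ has mean length at most $1/\delta$, and in the second because an
excursion uses $(y,u)$ at most once. Thus $\pi'_z\geq\delta^2\pi_z$, and
the new vertices are within two steps of $y$.
\end{proof}

\section{A procedure that allows reconstruction over small alphabets}

\subsection{The main result, and the plan of the procedure}

The following theorem matches Proposition~\ref{prop-alphabet}, and in case
(b) it nearly matches Proposition~\ref{prop-length}. The initial state of
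the chain is arbitrary.

\begin{thm}\label{thm-main}
Fix $\delta\in(0,1/4]$ and $\gamma\in(0,1)$. There are an exponent $A$ of
order $\delta^{-1}\log\delta^{-1}$, constants $C,c>0$ depending only on
$\delta$ and $\gamma$, and an algorithm with the following property. Let
$\Q$ be any pedigree with $n$ vertices and a single extant vertex, and let
$G$ be an automaton for $\Q$ whose arcs have probability at least
$\delta$. The algorithm is given $N$, $m\leq N/2$, a number
$\sigma\in(0,\pim]$ and the sequence $S_k$. Suppose that either
\begin{enumerate}
\item[(a)] $k\geq CN^{16}\sigma^{-A}$, or
\item[(b)] $k\geq CN^{16}\sigma^{-1-\gamma}$, $N\geq Cm$ and $M\geq n^C$.
\end{enumerate}
Then, with probability at least
\[
1-\frac{n^2}{M}-CM^{-c},
\]
the algorithm returns $\Q$ up to isomorphism, every set $U_y$ exactly, and
every transition probability to within $\gamma$. The number of arithmetic
operations is bounded by a polynomial in $k$ that depends only on $\delta$
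and $\gamma$.
\end{thm}

No knowledge of $\pim$ is really needed, since one can use the smallest
$\sigma$ that $k$ allows. Fixing $G$ and $m$ and letting $N$ grow gives
the conclusion of \cite[Theorem 1]{ts}. For growing pedigrees we obtain
the following.

\begin{cor}\label{cor-threshold}
Fix $\delta$, and let $N$ and $m\leq N/2$ depend on $n$.
\begin{enumerate}
\item[(i)] There is a method whose success probability on sufficiently
long sequences tends to $1$, uniformly over automata with at most $n$
vertices, if and only if $\binom{N}{m}/n^2\to\infty$. For fixed $m$ this
means $N/n^{2/m}\to\infty$, and for $m=\lfloor N/2\rfloor$ it means
\[
N-2\log_2n-\tfrac12\log_2\log_2n\to\infty .
\]
\item[(ii)] For each $\gamma>0$ there is a choice of $m$ and
$N=O(\log n)$ for which $O(\pim^{-1-\gamma})$ sites suffice for every
automaton with $n$ vertices. The exponent cannot be less than $1$.
\end{enumerate}
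\end{cor}

\begin{proof}
Part (i) combines Theorem~\ref{thm-main}(a),
Proposition~\ref{prop-alphabet} and Stirling's formula. For (ii), assume
$\gamma<1$ and apply Theorem~\ref{thm-main}(b) with $\gamma/2$, taking
$m=\lceil C\log_2n\rceil$ and $N=\lceil C+1\rceil m$. The factor $N^{16}$
is absorbed because $n\leq1/\pim$. The last claim follows from
Proposition~\ref{prop-length}.
\end{proof}

The algorithm never tries to decide which vertex emitted a given
character. Instead it weights the positions of the sequence, with signs,
so that the contributions of all vertices but one cancel on average. Such
weights act linearly on the distribution of the hidden state, as in
\cite{jaeger,hkz}. We first find $U_x$. We then show that a weight that
singles out a vertex reveals the sets of its parents. Next we build a very
accurate weight for $x$, and finally we carry it up the pedigree. Growing
an automaton from its start state, and merging states that look alike, is
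familiar from work on probabilistic deterministic automata \cite{rst,ct},
where the observed word determines the state.

We fix $\xi>0$ sufficiently small in terms of $\delta$ and $\gamma$, and
then $\eta>0$ sufficiently small in terms of $\delta$, $\gamma$ and $\xi$.
In the proof, constants implied by $O(\cdot)$ depend on $\delta$ only,
while $C$ and $c$ may also depend on $\gamma$, $\xi$ and $\eta$. We may
assume that $M\geq n^2$ and that $M$ exceeds any given constant, as the
probability bound is otherwise vacuous. The symbol $\ee$ refers to the
stationary process with the sets held fixed.

\subsection{Typical character sets}

For $w\notin H_x$ let $\mu(w)=\max_{z\in H_x}|\bar h_z(w)|$. For $l\geq0$
let $F_l$ be the event that $Z_0,\ldots,Z_{4l}$ all lie outside $H_x$ and
that $Z_{4i-3}\neq Z_{4i-2}$ for $1\leq i\leq l$. Put
\[
E_l=\ee\Bigl[\one(F_l)\,\mu(Z_0)\prod_{i=1}^l\mu(Z_{4i-2})\Bigr].
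\]
We write $\#\mathbf z$ for the number of distinct entries of a tuple
$\mathbf z$.

\begin{lem}\label{lem-typical}
With probability at least $1-n^2/M-CM^{-c}$, the following all hold.
\begin{enumerate}
\item[(P1)] The sets $U_y$ are distinct.
\item[(P2)] $\|\sum_{z\in H_y}\alpha_z\chi_z\|\geq\max_z|\alpha_z|/30$ for
every $y$ and all real $\alpha_z$.
\item[(P3)] For $j=2,3,4$,
\[
\sum_{\mathbf z\in V^j}\pi_{z_1}\cdots\pi_{z_j}
\left|\frac{|U_{z_1}\cap\cdots\cap U_{z_j}|}{m}
-\theta^{\#\mathbf z-1}\right|\leq\eta .
\]
\item[(P4)] $E_l\leq(4\eta)^{l+1}$ for every $l\geq0$.
\item[(P5)] In case (b), $|U_y\cap U_z|\leq2\eta m$ whenever $y\neq z$.
\end{enumerate}
\end{lem}

\begin{proof}
A union bound gives (P1). For (P2), apply Lemma~\ref{lem-subspace} to each
$\chi_z$ with $z\in H_y$ and the span of the others. The total failure
probability is $O(nM^{-4/5})=O(M^{-3/10})$.

Each absolute value in (P3) is at most $1$. By at most three applications
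of Lemma~\ref{lem-overlap} with $\eta/6$, it exceeds $\eta/2$ with
probability at most $6M^{-c}$. By Markov's inequality, the tuples for
which this happens have total weight at most $\eta/2$, except with
probability $CM^{-c}$.

For (P4), condition on the sets of the vertices in $H_x$. The variables
$\mu(w)\in[0,1]$ are then independent, and by Lemma~\ref{lem-overlap} each
exceeds $\eta$ with probability at most $q=14M^{-c}$. Define $s$ by
$\eta^s=q$; as $M$ is large, $s\geq1$. The mean of $\mu(w)^s$ is at most
$2\eta^s$. On $F_l$ the walk avoids $x$ and moves at each time $4i-2$, so
the $l+1$ vertices $Z_0,Z_2,Z_6,\ldots,Z_{4l-2}$ are distinct. By Jensen's
inequality, the mean of $E_l^s$ over the sets is at most
$(2\eta^s)^{l+1}$. Hence $E_l>(4\eta)^{l+1}$ with probability at most
$(2\cdot4^{-s})^{l+1}\leq2^{-s(l+1)}$. The sum over $l$ is at most
$2\cdot2^{-s}$, and $2^{-s}$ is a fixed positive power of $q$.

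In case (b) we may assume $\theta\leq\eta$. By Lemma~\ref{lem-overlap},
(P5) fails with probability at most $n^2M^{-c}$, which is at most
$M^{-c/2}$ if the constant in (b) is large enough.
\end{proof}

From now on we fix sets with these properties. The case $j=2$ of (P3)
gives
\begin{equation}\label{eq-rough}
\sum_z\pi_z\,|\bar h_y(z)-\one_y(z)|\leq2\eta/\pi_y .
\end{equation}

\subsection{The extant vertex}

The middle step of the next proof shows that a linear combination of
independent indicators can be nearly $\{0,1\}$-valued only if one term
dominates. This is the phenomenon of Friedgut, Kalai and Naor \cite{fkn}.
We prove the version we need by cumulants, in the manner of independent
component analysis \cite{comon}.

\begin{lem}\label{lem-root}
Given the stationary probability of each word of length four to within
$\eta N^{-7}$, the set $U_x$ can be found in time polynomial in $N$.
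\end{lem}

\begin{proof}
Call a subset of $[N]$ of size $\min(m,\lceil\eta^{-2}\rceil)$ a
{\em probe}. There are polynomially many probes. For an $m$-set $U$, and
probes or $m$-sets $S$ and $S'$, define
\begin{align*}
r_{S,S'}(a)&=m\,\ee[h_S(X_1)\one(X_2=a)h_{S'}(X_3)],\\
r^U_{S,S'}(a)&=m\,\ee[h_U(X_0)h_S(X_1)\one(X_2=a)h_{S'}(X_3)].
\end{align*}
As $\|h_S\|_\infty\leq2m$, the data give estimates $\hat r$ of these
functions with error at most $\eta$ in both $\|\cdot\|_1$ and
$\|\cdot\|_\infty$. Conditioning on the chain gives
\begin{equation}\label{eq-coeff}
r^U_{S,S'}=\sum_z
\ee\bigl[\bar h_U(Z_0)\bar h_S(Z_1)\one_z(Z_2)\bar h_{S'}(Z_3)\bigr]\chi_z,
\end{equation}
and likewise for $r_{S,S'}$ without the first factor. The coefficient of
$\chi_z$ is at most $\pi_z$ in absolute value. If a factor $\bar h$ is
replaced by another function into $[-1,1]$, the total change in the
coefficients is at most the $L^1(\pi)$ distance between the two functions.

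{\em Step 1: a list that contains $U_x$.} A {\em candidate} is an $m$-set
of the form $\{a:\hat r_{S,S'}(a)\geq\delta^4/2\}$, where $S$ and $S'$ are
probes. A candidate $U$ is {\em certified} if, for some probes $S$ and
$S'$, the average $\lambda$ of $\hat r^U_{S,S'}$ over $U$ is at least
$\delta^4/2$, and $\hat r^U_{S,S'}$ is within $\xi$ of $\lambda\chi_U$ in
both norms.

Name the parents $u,v$ of $x$ so that $v$ is not an ancestor of $u$. Let
$y\in\{u,v\}$. If $S$ is a random probe inside $U_y$, then $\bar h_S(z)$
has mean $\bar h_y(z)$ and standard deviation at most $\eta$. So by
\eqref{eq-rough} there is a probe $S(y)$ with $\bar h_{S(y)}$ within
$O(\eta)$ of $\one_y$ in $L^1(\pi)$. The only walk of length two from $u$
to $v$ passes through $x$. Hence $r_{S(u),S(v)}$ and
$r^{U_x}_{S(u),S(v)}$ are within $O(\eta)$, in both norms, of
\[
\pi_u\,p(u,x)p(x,v)\chi_x\quad\text{and}\quad
\pi_x\,p(x,u)p(u,x)p(x,v)\chi_x
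\]
respectively. Both coefficients are at least $\delta^4$, so $U_x$ is a
certified candidate.

{\em Step 2: every certified set belongs to a vertex.} Let $U$ be
certified, and write $f=r^U_{S,S'}/\lambda=\sum_z\alpha_z\chi_z$, with the
coefficients given by \eqref{eq-coeff}. Then
$|\alpha_z|\leq2\delta^{-4}\pi_z$, and $f$ is within $O(\xi)$ of $\chi_U$
in both norms. Thus $m^{-1}\sum_af(a)^j=1+O(\xi)$ for $1\leq j\leq4$. Let
$Y=\sum_z\alpha_zY_z$, where the $Y_z$ are independent
Bernoulli$(\theta)$ variables. Expanding $f^j$ and using (P3),
\[
\frac1m\sum_af(a)^j
=\sum_{\mathbf z\in V^j}\alpha_{z_1}\cdots\alpha_{z_j}
\theta^{\#\mathbf z-1}+O(\eta),
\]
and the sum on the right is $1/\theta$ times the $j$th moment of $Y$. So
the first four moments of $Y$ are $\theta+O(\theta\xi)$.

Cumulants are polynomials in the moments, and they add over independent
summands. If $\kappa_j$ is the $j$th cumulant of a Bernoulli$(\theta)$
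variable, it follows that
$\kappa_j\sum_z\alpha_z^j=\kappa_j+O(\theta\xi)$ for $j\leq4$. Here
\[
\kappa_2=\theta(1-\theta),\qquad \kappa_3=\kappa_2(1-2\theta),\qquad
\kappa_4=\kappa_2(1-6\kappa_2).
\]
We have $\kappa_2\geq\theta/2$ always, $\kappa_3\geq\theta/6$ if
$\theta\leq1/3$, and $|\kappa_4|\geq\theta/6$ otherwise. Therefore
$\sum_z\alpha_z^j=1+O(\xi)$ for $j=2$ and for some $j\in\{3,4\}$. Since
$\sum_z|\alpha_z|^j\leq\max_z|\alpha_z|^{j-2}\sum_z\alpha_z^2$, there is a
vertex $y$ with
\begin{equation}\label{eq-dominant}
\alpha_y=\pm1+O(\xi),\qquad \sum_{z\neq y}\alpha_z^2=O(\xi).
\end{equation}
In particular $\pi_y\geq\delta^4/4$.

By \eqref{eq-rough},
$\langle h_y,\chi_U\rangle=\langle h_y,f\rangle+O(\xi)=\pm1+O(\xi)$. So
$\|h_U\mp h_y\|=O(\sqrt\xi)$ by \eqref{eq-centre}, and a second use of
\eqref{eq-rough} gives $\sum_{z\neq y}\pi_z|\bar h_U(z)|=O(\sqrt\xi)$. Now
$Z_0=y$ implies $Z_2\in H_y$, so \eqref{eq-coeff} shows that
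$\sum_{z\notin H_y}|\alpha_z|=O(\sqrt\xi)$. Together with
\eqref{eq-dominant} and $|H_y|\leq10$, this gives
$\|f\mp\chi_y\|_\infty=O(\sqrt\xi)$. But $\|f-\chi_U\|_\infty=O(\xi)$, so
the sign in \eqref{eq-dominant} is positive and $U=U_y$.

{\em Step 3: recognising $x$.} For a certified set $U=U_y$, by
\eqref{eq-rough},
\[
\Bigl\|\hat r_{U,U}-\pi_y\sum_zp(y,z)p(z,y)\chi_z\Bigr\|_\infty=O(\eta).
\]
Consider the set on which $\hat r_{U,U}\geq\delta^3/2$. If $y=x$ it is
$U_x\cup U_u\cup U_v$, which by (P3) has $(3-3\theta+\theta^2+O(\eta))m$
elements. If $y\neq x$ it lies in $U_y\cup U_x$, which has
$(2-\theta+O(\eta))m$ elements. The main terms differ by
$(1-\theta)^2m\geq m/4$. So $U_x$ is the certified set for which this
count is largest.
\end{proof}

\subsection{The parents of a vertex}

Let $\Psi$ be a function of a block of characters that ends with $X_j$.
Its {\em profile} is the signed measure $\nu(z)=\ee[\Psi\one_z(Z_j)]$ on
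$V$. We write $|\nu|=\sum_z|\nu(z)|$. We say that $y$ has been
{\em localised} if, for some such $\Psi$ and some $W>0$ (which need not be
known), we have $|\nu-W\one_y|\leq4\xi W$ and we know each of the numbers
\begin{equation}\label{eq-pairs}
\ee[\Psi\,\one(X_{j+1}=a,\ X_{j+2}=b)],\qquad a,b\in[N],
\end{equation}
to within $4\xi WN^{-4}$. We say that $y$ has been {\em decoded} if we
know $U_y$, and know either that $y$ is a founder or the sets of its two
parents.

Put $t_y=\sum_zp(y,z)\chi_z$, so that $\delta\leq\|t_y\|\leq1$. For
$z\in\Gamma(y)$, let $g_{yz}$ be the function in the span of
$\{\chi_w:w\in\Gamma(y)\}$ such that $\bar g_{yz}=\one_z$ on $\Gamma(y)$.
By (P2), the Gram matrix of these $\chi_w$ has no eigenvalue below
$1/3600$. So $g_{yz}$ exists and is unique, and both $\|g_{yz}\|$ and
$\|g_{yz}\|_\infty$ are bounded by an absolute constant $K\geq1$. Given
$U_x$, these functions can be computed exactly once $y$ is decoded.

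\begin{lem}\label{lem-parents}
Suppose that $U_x$ and $U_y$ are known and that $y$ has been localised. If
$y\neq x$, suppose also that we have $\hat t_x$ with
$\|\hat t_x-t_x\|=O(\xi)$. Then in time polynomial in $N$ we can decode
$y$, and find $t_y$ and each $p(y,z)$ to within $O(\xi)$.
\end{lem}

\begin{proof}
For each vertex $w$ let
\[
R_w(a,b)=m^2\,\pp(X_1=a,X_2=b\mid Z_0=w)=\sum_zp(w,z)\chi_z(a)t_z(b).
\]
For an array $R$, write $Rf=m^{-1}\sum_af(a)R(a,\cdot)$. Thus
\[
R_wf=\sum_zp(w,z)\bar f(z)t_z .
\]
The rows $R_w(a,\cdot)$ and the operator $R_w$ have norm at most $1$, and
$m^{-1}\sum_bR_w(\cdot,b)=t_w$. Rescale the estimates of \eqref{eq-pairs}
so that they sum to $m^2$, and call the result $\hat R$. Up to an error
$O(\xi N^{-2})$ in each entry, $\hat R=\sum_w\nu'(w)R_w$ with
$|\nu'-\one_y|=O(\xi)$. So $\hat R$ is within $O(\xi)$ of $R_y$, both in
each row and as an operator, and $\hat t_y=m^{-1}\sum_b\hat R(\cdot,b)$ is
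within $O(\xi)$ of $t_y$.

Suppose for the moment that $y$ has parents $u,v$, named so that $v$ is
not a parent of $u$. If $y\neq x$ and $t\in\{t_y,t_x\}$, we claim that
\begin{equation}\label{eq-indep}
\max_i|\alpha_i|=O\bigl(\|\alpha_1t+\alpha_2t_v+\alpha_3t_u\|\bigr).
\end{equation}
Take $z=y$ if $t=t_y$. If $t=t_x$, let $z$ be a parent of $x$ that equals
$y$ or descends from $y$. In either case $z\notin\Gamma(u)\cup\Gamma(v)$,
while $\chi_z$ has coefficient at least $\delta$ in $t$. Also
$v\notin\Gamma(u)$. The coefficients of $\chi_z,\chi_v,\chi_u$ in
$\alpha_1t+\alpha_2t_v+\alpha_3t_u$ are therefore obtained from the
$\alpha_i$ by a triangular matrix, with entries in $[0,1]$ and diagonal
entries at least $\delta$. All the vertices involved lie in $H_y$, so (P2)
gives \eqref{eq-indep}. For $y=x$ the same argument gives
\eqref{eq-indep} with $\alpha_1=0$.

We next estimate $p(y,y)$ and $p(y,x)$. If $y=x$, then
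$p(x,x)=\langle h_x,\hat t_x\rangle+O(\xi)$ by \eqref{eq-rough}. If
$y\neq x$, solve the least squares problem of minimising
\[
\|\hat Rf-\hat t_y\|^2+\xi^2\|f\|^2\qquad\text{subject to }\bar f(x)=0 .
\]
The choice $f=g_{yy}/p(y,y)$ has $R_yf=t_y$, so the minimum is $O(\xi^2)$.
The minimiser therefore has $\|f\|=O(1)$ and $\|R_yf-t_y\|=O(\xi)$. By
\eqref{eq-indep}, or by $\|t_y\|\geq\delta$ if $y$ is a founder,
$p(y,y)\bar f(y)=1+O(\xi)$. As $U_y$ is known, this gives $p(y,y)$ to
within $O(\xi)$. The same argument, with target $\hat t_x$, constraint
$\bar f(y)=0$ and comparison function $g_{yx}/p(y,x)$, gives $p(y,x)$.

For each $z\in\{x,y\}$, subtract the estimate of $p(y,z)\chi_z(a)t_z$ from
the row $\hat R(a,\cdot)$. If $y$ is a founder, all the rows that remain
have norm $O(\xi)$. Otherwise row $a$ is within $O(\xi)$ of
\[
\chi_u(a)q_u+\chi_v(a)q_v,\qquad\text{where }q_z=p(y,z)t_z .
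\]
By \eqref{eq-indep}, the distances between $0$, $q_u$, $q_v$ and $q_u+q_v$
are bounded below in terms of $\delta$. Discard the rows of norm at most
$\sqrt\xi$, and group together the others when they are within $\sqrt\xi$
of each other. The groups are exactly $U_u\setminus U_v$,
$U_v\setminus U_u$ and, if it is not empty, $U_u\cap U_v$. The first two
are non-empty by (P1), so founders are recognised. If there are three
groups, then $U_u\cap U_v$ is the only one whose rows are within
$\sqrt\xi$ of a sum of rows from the other two. This determines
$\{U_u,U_v\}$. Finally,
$p(y,z)=\langle g_{yz},\hat t_y\rangle+O(\xi)$.
\end{proof}

If $y$ is $x$ or a parent of $x$, then $\pi_y\geq\delta^2$. By
\eqref{eq-rough}, the data of Lemma~\ref{lem-root} localise $y$ as soon as
$U_y$ is known, with $\Psi=h_y(X_0)$ and $W=\pi_y$. So we can decode $x$,
obtain $\hat t_x$, and then decode both parents of $x$. We now know the
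sets of all the vertices in $H_x$.

\subsection{An accurate weight for the extant vertex}

The functions $g_{yz}$ will carry a profile from $y$ to $z$ exactly, but
each step may multiply an initial error by a constant. We therefore need a
profile extremely close to $\one_x$. Repeating $h_x$ need not give one,
because the chain can sit for a long time at a founder whose set overlaps
$U_x$ substantially. We use an antisymmetric weight, whose mean is zero
when the chain stays still.

By \eqref{eq-rough}, the matrix $(\bar h_z(w))_{z,w\in H_x}$ is within
$O(\eta)$ of the identity. So for each $w\in H_x$ we can compute a
combination $\phi_w$ of the $h_z$, $z\in H_x$, whose coefficients have
absolute sum at most $2$, such that $\bar\phi_w=\one_w$ on $H_x$. Then
$\|\phi_w\|_\infty\leq2$, and $|\bar\phi_w|\leq2\mu$ outside $H_x$. Name
the parents $u,v$ of $x$ so that $v$ is not a parent of $u$, and define
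\begin{align*}
\beta(a_1,a_2,a_3,a_4)&=
\bigl(\phi_u(a_1)\phi_x(a_2)-\phi_x(a_1)\phi_u(a_2)\bigr)
\phi_v(a_3)\phi_x(a_4),\\
\Phi_l&=\phi_x(X_0)\prod_{i=1}^l\beta(X_{4i-3},X_{4i-2},X_{4i-1},X_{4i}).
\end{align*}

\begin{lem}\label{lem-anchor}
For every $l\geq1$ there is a number $\omega_l\geq\delta^{4l+1}/2$ such
that the profile $\nu$ of $\Phi_l/\omega_l$ satisfies
$|\nu-\one_x|\leq\eta^{l/2}$.
\end{lem}

\begin{proof}
Given the walk $Z_0,\ldots,Z_{4l}$, the mean of $\Phi_l$ is obtained by
replacing each $\phi_w(X_i)$ by $\bar\phi_w(Z_i)$. Call this the value of
the walk. If a walk of non-zero value is in $H_x$ at some time, then it is
in $\{x,u,v\}$ at that time, and so it is in $H_x$ at the next. It
therefore stays in $H_x$, and it ends at $x$.

Any other walk of non-zero value lies wholly outside $H_x$, and by
antisymmetry it has $Z_{4i-3}\neq Z_{4i-2}$ for each $i$. It thus belongs
to $F_l$, and its $i$th block contributes a factor of size at most
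$32\mu(Z_{4i-2})$. By (P4), the part of the profile of $\Phi_l$ away from
$x$ has total absolute mass at most
\[
2\cdot32^lE_l\leq(128\eta)^{l+1}.
\]

Let $\omega_l$ be the mass of the profile at $x$, so that
$\omega_0=\pi_x$. From $x$, the only walk through a block that has
non-zero value is $u,x,v,x$. Indeed $x,u,v,x$ is not a walk, because
$(u,v)$ is not an arc. With
$\lambda=p(x,u)p(u,x)p(x,v)p(v,x)\geq\delta^4$ we obtain
\[
|\omega_{l+1}-\lambda\omega_l|\leq32(128\eta)^{l+1}.
\]
Dividing by $\lambda^{l+1}$ and summing gives
$\omega_l/\lambda^l=\pi_x+O(\eta)\geq\delta/2$ for all $l$. Hence
$|\nu-\one_x|\leq(256\eta/\delta)(128\eta/\delta^4)^l\leq\eta^{l/2}$.
\end{proof}

\subsection{The recursive construction}

Put
\[
J=\lceil\delta^{-1}\log(4/\sigma)\rceil,\qquad \tau=\sigma/(4J),
\]
and let $L$ be the least positive integer with
$\eta^{L/2}(4K)^J\leq\xi\tau$. Let $\Phi$ be $\Phi_L/\omega_L$, shifted in
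time so that it ends with $X_0$. Since $\log(1/\tau)=O(J)$ and
$\eta\leq\xi$,
\begin{equation}\label{eq-B}
L\leq3+O\Bigl(\frac{J}{\log(1/\eta)}\Bigr),\qquad
|\Phi|\leq B:=\frac4\delta\Bigl(\frac{32}{\delta^4}\Bigr)^L .
\end{equation}

By (P1) we may name each vertex by its set, so a vertex that is reached
along different routes is recognised as the same. We proceed in rounds
$j=1,\ldots,J$. Let $D_j$ be the set of vertices decoded before round $j$;
thus $D_1$ consists of $x$ and its parents. Let $\mathcal W_j(y)$ be the
set of walks $x=z_0,z_1,\ldots,z_j=y$ in $G$ with
$z_0,\ldots,z_{j-1}\in D_j$. Define
\[
W_j(y)=\sum_{\mathcal W_j(y)}\ \prod_{i=1}^jp(z_{i-1},z_i),\qquad
\Psi_{j,y}=\Phi\sum_{\mathcal W_j(y)}\ \prod_{i=1}^jg_{z_{i-1}z_i}(X_i).
\]
Both vanish if the set of $y$ is not yet known.

In round $j$ we consider each $y\notin D_j$ whose set is known. We
estimate the numbers \eqref{eq-pairs} for $\Psi=\Psi_{j,y}$ to within
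\begin{equation}\label{eq-accuracy}
\xi N^{-4}\max(W_j(y),\tau),
\end{equation}
and we apply Lemma~\ref{lem-parents} to $y$ if the estimates sum to at
least $\tau/2$. The actual computation uses $\Phi_L$, as $\omega_L$ is
unknown. This common factor matters only in the comparison with $\tau/2$.
There we replace it by an estimate of $\ee\Phi_L=\omega_L(1+O(\xi))$ that
has error at most $\xi\omega_L$.

\begin{lem}\label{lem-rounds}
If the estimates have the stated accuracy, then every decoding is correct,
and all vertices are decoded by the end of round $J$.
\end{lem}

\begin{proof}
Fix a walk in $\mathcal W_j(y)$. If $Z_0=x$, then by induction on $i$ the
product $\prod_i\bar g_{z_{i-1}z_i}(Z_i)$ is $1$ when the chain follows
this walk, and $0$ otherwise. There are at most $4^j$ walks, and from any
initial state each product has size at most $K^j$. By
Lemma~\ref{lem-anchor} and the Markov property, the profile $\nu$ of
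$\Psi_{j,y}$ satisfies
\[
|\nu-W_j(y)\one_y|\leq\eta^{L/2}(4K)^j\leq\xi\tau .
\]
So the sum that we compare with $\tau/2$ is
$W_j(y)+O(\xi)\max(W_j(y),\tau)$. If it reaches $\tau/2$, then
$W_j(y)\geq\tau/4$, so $y$ has been localised and is decoded correctly.
Conversely, $y$ is decoded whenever $W_j(y)\geq\tau$.

Thus $W_j(y)<\tau\leq(\tau/\sigma)\pi_y$ for all $y\notin D_{j+1}$. Every
walk in $\mathcal W_j(y)$ with $y\in D_{j+1}$ can be extended along any
arc. As row vectors, therefore,
\[
W_{j+1}\geq\bigl(W_j-(\tau/\sigma)\pi\bigr)T=W_jT-(\tau/\sigma)\pi .
\]
Since $W_1=T(x,\cdot)$, induction and \eqref{eq-mix} give, for every $y$,
\[
W_J(y)\geq T^J(x,y)-\frac{J\tau}{\sigma}\pi_y
\geq\pi_y-\frac\sigma4-\frac{\pi_y}{4}\geq\frac\sigma2\geq\tau .
\]
So any vertex that remains is decoded in round $J$.
\end{proof}

\subsection{The length of the sequence}

It remains to see how much data the estimates need. The factor $W_j(y)$ in
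the next bound is what gives an exponent near $1$ in case (b).

\begin{lem}\label{lem-variance}
We have $\ee\Psi_{j,y}^2\leq\delta^{-1}B^2\Lambda^jW_j(y)$, where
$\Lambda=16K^2/\delta$. In case (b) the same holds with
$\Lambda=1+O(\eta)$.
\end{lem}

\begin{proof}
We have $|\Psi_{j,y}|\leq B(4K)^j$, and $W_j(y)\geq\delta^j$ unless
$\mathcal W_j(y)$ is empty. This proves the first claim.

In case (b), the Gram matrices that define the $g_{wz}$ are within
$O(\eta)$ of the identity, by (P5). So $|g_{wz}|\leq\chi_z+O(\eta)$
pointwise. Using (P5) again, there is an $\epsilon=O(\eta)$ such that
\[
\ee\bigl[\,|g_{wz}(X_i)g_{w'z'}(X_i)|\;\big|\;Z_i=z''\bigr]
\leq\one(z=z'=z'')+\epsilon .
\]
Fix a walk $(z_i)$ in $\mathcal W_j(y)$, and write $p_i=p(z_{i-1},z_i)$.
Consider the sum of
\[
\ee\prod_{l=1}^i\bigl|g_{z_{l-1}z_l}(X_l)\,g_{z'_{l-1}z'_l}(X_l)\bigr|
\]
over all walks $x=z'_0,\ldots,z'_i$. Let $P_i$ be the part of this sum on
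which $z'_i=Z_i=z_i$, and let $P'_i$ be the rest. Then $P_0+P'_0=1$. Each
walk has at most four extensions, so
\[
P_i\leq(1+\epsilon)(p_iP_{i-1}+P'_{i-1}),\qquad
P'_i\leq4\epsilon(P_{i-1}+P'_{i-1}).
\]
Since $p_i\geq\delta$, it follows that
\[
P_i+P'_i/\delta\leq\Lambda p_i(P_{i-1}+P'_{i-1}/\delta),
\qquad\text{where }\Lambda=1+5\epsilon/\delta^2 .
\]
Hence $P_j+P'_j\leq\delta^{-1}\Lambda^j\prod_ip_i$. Now expand
$\Psi_{j,y}^2$, bound $\Phi^2$ by $B^2$, and sum over the fixed walk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Every quantity that we estimate is the mean of a function of a
{\em window} of $4L+J+3=O(J)$ consecutive characters. Suppose first that
we have independent stationary windows. Divide them into $J+2$ batches:
one for the words of length four, one for $\ee\Phi_L$, and one for each
round. The functions evaluated on a batch then depend only on earlier
batches.

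We use the standard median of means (see \cite{jvv}). If a variable has
second moment at most $s$, then $O((1+s/\epsilon^2)\log(1/q))$ independent
copies give its mean to within $\epsilon$, except with probability $q$.
This follows from Chebyshev's inequality within groups and a binomial tail
bound for the median of the group averages. We make at most
$N^4+1+JN^2/\sigma$ estimates, and $M\leq2^N$. So with $\log(1/q)=O(N+J)$,
all are accurate except with probability $1/M$.

The ratio $s/\epsilon^2$ is at most $CN^{14}$ in the first batch and
$CB^2$ in the second. By Lemma~\ref{lem-variance} and
\eqref{eq-accuracy}, it is at most $CN^8B^2\Lambda^J/\tau$ in the others.
It is therefore enough to have
\[
I=\lceil CN^{15}J^3B^2\Lambda^J/\sigma\rceil
\]
windows. We cut them from $S_k$, leaving a gap of
$\lceil\delta^{-1}\log(IM)\rceil\leq C(N+J)$ sites before each. By
\eqref{eq-mix}, their joint law is within $1/M$ in total variation of that
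of independent stationary windows. So it suffices that
\[
k\geq CN^{16}J^4B^2\Lambda^J/\sigma .
\]

Now $J^4\leq C\sigma^{-\gamma/3}$, and by \eqref{eq-B} also
$B^2\leq C\sigma^{-\gamma/3}$ when $\eta$ is small enough. With
$\Lambda=16K^2/\delta$ this gives (a), with
\[
A=2+\delta^{-1}\log(16K^2/\delta).
\]
In case (b), $\Lambda^J\leq\exp(O(\eta J))\leq C\sigma^{-\gamma/3}$, which
gives the stated length. The algorithm uses the number of windows for (a)
if $k$ allows it, and the number for (b) otherwise.

By Lemmas~\ref{lem-typical}--\ref{lem-rounds}, with the stated probability
we obtain every set, the parents of every vertex, and every transition
probability to within $O(\xi)\leq\gamma$. As for the running time, we stop
if more than $1/\sigma$ sets are found. On each window, the sums over
walks in $\Psi_{j,y}$ can be computed one step at a time, for all $y$
together, in $O(J/\sigma)$ operations. Lemmas~\ref{lem-root} and
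\ref{lem-parents} take time polynomial in $N$. Both $N$ and $1/\sigma$ are
at most $k$, so the total is polynomial in $k$.
\end{proof}

\begin{rem}\label{rem-union}
Several extant individuals can be treated as in \cite[Remark 1]{ts}.
Suppose that they and their ancestors number $n$ in all, that each vertex
has a single random set, and that each extant individual emits a sequence
from the automaton of its own ancestry. Apply Theorem~\ref{thm-main} to
each sequence, and identify vertices that have the same set. If the
sequences have the length that the theorem requires, this gives the whole
pedigree except with probability at most $(n+1)(n^2/M+CM^{-c})$, whatever
the dependence between the sequences. The bound tends to zero when $M$ is
at least a large enough power of $n$, so $O(\log n)$ characters again
suffice.
\end{rem}

\begin{rem}
The constants in Theorem~\ref{thm-main} are large, and we have not tried
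to reduce the power of $N$. The near-optimal length is proved only in case
(b). We do not know the best exponent of $1/\pim$ when $N$ is close to
$2\log_2n$, and we have not treated $m>N/2$.
\end{rem}

\subsection{Example}

To see the first decoding step at work, take $N=8$ and $m=4$, and let $x$
and its parents have the sets
\[
U_x=\{1,2,3,4\},\qquad U_u=\{1,2,5,6\},\qquad U_v=\{1,3,5,7\}.
\]
Here $\bar h_x(u)=\bar h_x(v)=0$, so $\langle h_x,t_x\rangle=p(x,x)$.
After $p(x,x)t_x$ is subtracted from rows $1$ to $4$ of $R_x$, rows $4$
and $8$ vanish. The other rows fall into the groups $\{2,6\}$, $\{3,7\}$
and $\{1,5\}$, with values $q_u$, $q_v$ and $q_u+q_v$. Joining the last
group to each of the others gives $U_u$ and $U_v$. It does not matter that
more distant ancestors use the same eight characters.

To see the size of the gain, consider the complete binary pedigree of
depth $d\geq2$ with the homogeneous automaton, so that $n=2^{d+1}-1$. The
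least represented vertices are the children of the founders, and
\[
\pim=\frac\delta2\Bigl(\frac{1-2\delta}{2(1-\delta)}\Bigr)^{d-2}
=\Theta(n^{-\rho}),\qquad \rho=1+\log_2\frac{1-\delta}{1-2\delta}.
\]
For $\delta=1/100$ we have $\rho\approx1.015$. The construction of
\cite{ts} needs at least $n$ characters for this pedigree. By
Corollary~\ref{cor-threshold}, when $n$ is large it can be recovered from
$n^{1.02}$ sites over $O(\log n)$ characters. By
Proposition~\ref{prop-length}, $n^{1.01}$ sites over any alphabet are too
few to tell it from a pedigree with two more vertices.

\end{document}
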